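# A Second Gradient Beats All Higher Derivatives: Tight Lower Bounds under Hessian Heterogeneity, and their Application to Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction is much cheaper when the $n$ components of a finite sum have similar Hessians. If the components are $L$-smooth and their Hessians differ by at most $\zeta$, the SLEDGE method of Oko et al. finds an $\varepsilon$-stationary point with $\tilde O(n+(L+\zeta\sqrt n)\Delta/\varepsilon^2)$ gradients. Unlike SAGA, it evaluates each sampled component at two points. We prove that the second evaluation cannot be removed, and determine how much is lost without it.

With one gradient per uniformly sampled component, the optimal coefficient of $\Delta/\varepsilon^2$ is $L+\sqrt{nL\zeta}$. If the single evaluation returns derivatives of *all* orders, it is $L+(nL^2\zeta)^{1/3}+\zeta\sqrt n$. Both rates are tight up to logarithms among all randomized algorithms, and the first is tight up to constants when $\zeta\le L/\log^3 n$. At $\zeta=L/\sqrt n$ they exceed the two-point rate by factors $n^{1/4}$ and $n^{1/6}$. We also obtain the optimal number of rounds for federated methods in which sampled clients evaluate one gradient at a broadcast model.

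## 1 Introduction

We study the nonconvex finite-sum problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}\tag{1}$$
when components arrive at random and each arrival can be evaluated at only one point. The goal is a point with $\|\nabla f(x)\|\le\varepsilon$. We ask how much such a method can gain from similarity between the components.

### 1.1 Variance reduction

SAGA (Defazio et al. 2014) evaluates a sampled component once and compares the result with a stored gradient. Its nonconvex guarantee is $O(n+n^{2/3}L\Delta/\varepsilon^2)$, where $\Delta$ bounds the initial gap (Reddi et al. 2016). SARAH and SPIDER (Nguyen et al. 2017; Fang et al. 2018) evaluate each sample at two consecutive iterates.

Oko et al. (2022) combine the two designs in SLEDGE. It avoids periodic full gradients, as SAGA does, but keeps the second evaluation. In its complexity, $\sqrt n$ multiplies only the Hessian heterogeneity $\zeta$, which can be far smaller than $L$. Related similarity-dependent guarantees are given by Tyurin et al. (2022) and Sokolov et al. (2026).

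Oko et al. also state the lower bound $\Omega(n+(L+\zeta\sqrt n)\Delta/\varepsilon^2)$ for linear-span algorithms. For randomized algorithms and individually smooth components, it follows from Carmon et al. (2020) and from Peng et al. (2026), applied with smoothness $\zeta/2$. To our knowledge this is the best published lower bound under our assumptions. It lets the algorithm choose its components, so it cannot tell whether the second evaluation matters.

In the online setting, one Hessian-vector product per sample recovers the $\varepsilon^{-3}$ rate of two-point variance reduction (Arjevani et al. 2020). One might expect the same substitution to work for SLEDGE. We show that it fails, even with derivatives of every order.

**Table 1.** Optimal coefficient of $\Delta/\varepsilon^2$, up to logarithmic factors.

| Information per sampled component | Coefficient | At $\zeta=L/\sqrt n$ | Reference |
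|---|---|---|---|
| Gradient at one point | $L+\sqrt{nL\zeta}$ | $n^{1/4}L$ | Theorems 1 and 3 |
| All derivatives at one point | $L+(nL^2\zeta)^{1/3}+\zeta\sqrt n$ | $n^{1/6}L$ | Theorems 2 and 3 |
| Gradients at two points | $L+\zeta\sqrt n$ | $L$ | Oko et al.; Peng et al. |

### 1.2 Federated learning

SCAFFOLD (Karimireddy et al. 2020) and FedVARP (Jhunjhunwala et al. 2022) correct for client sampling with vectors stored at each client's last participation. FLEDGE, the federated version of SLEDGE, also has each sampled client evaluate the previous model. Tovmasyan et al. (2026) show that stale corrections can limit constant-stepsize SCAFFOLD. Our bounds concern methods without local steps, but cover every possible use of stored information.

### 1.3 Our contributions

- **(i)** One gradient per sample requires $\Omega((L+\sqrt{nL\zeta})\Delta/\varepsilon^2)$ evaluations (Theorem 1). This remains true if the algorithm may re-evaluate a minibatch or compute a full gradient up to $cL\Delta/\varepsilon^2$ times.
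- **(ii)** All derivatives at one point still require $\tilde\Omega((nL^2\zeta)^{1/3}\Delta/\varepsilon^2)$ evaluations (Theorem 2). A second gradient is therefore polynomially more useful than the entire Taylor series.
- **(iii)** Both bounds are attained up to logarithms, the second using only gradients and Hessian-vector products. The threshold in (i) also has the right order: $O(L\Delta/\varepsilon^2)$ second evaluations restore the two-point rate (Theorem 3).

## 2 Preliminaries

Let $n\ge2$, $0<\zeta\le L$ and $x^0=0$. We work under the assumptions that Oko et al. use for their first-order guarantee with Option II.

**Assumption 1 (Gradient Lipschitzness).** Each $f_i$ is $C^2$, and $\|\nabla^2f_i(x)\|\le L$ for all $x$.

**Assumption 2 (Initial gap).** $f(0)-\inf f\le\Delta$.

**Assumption 3 (Hessian heterogeneity).** $\|\nabla^2f_i(x)-\nabla^2f_j(x)\|\le\zeta$ for all $i,j,x$.

An *evaluation* of $f_i$ at $x$ returns $f_i(x)$ and $\nabla f_i(x)$ under the *gradient oracle*. Under the *all-derivative oracle*, it returns the value and every derivative that exists at $x$. There are two kinds of calls.

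- In a **sampled call**, an index $i$ is drawn uniformly and independently of the past. The algorithm sees $i$ and then evaluates $f_i$ at one point of its choice.
- In a **chosen call**, the algorithm picks a point and any set of components, and evaluates all of them there. Each component counts as one evaluation.

For example, the second evaluation of a SLEDGE minibatch is one chosen call.

Algorithms may be randomized, have unlimited memory, and query or output arbitrary points. An algorithm *solves* (1) with $N$ evaluations if it never uses more than $N$ and, on every instance in every dimension, outputs an $\varepsilon$-stationary point with probability at least $2/3$. The letters $c,C$ denote positive universal constants.

## 3 Lower Bounds and a Matching Method

### 3.1 Construction Description

We first describe the hard instance informally, in units where $L$ and $\varepsilon$ are constants. Put $r\approx L/\zeta$.

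The average function is a chain of $T$ stages. Stage $k$ is passed by aligning a vector variable $v$ with a random *key* $u_k$. The key appears in the gradient only while a scalar *clock* $w$ is near $k$. In the usual chain, $k$ orthogonal steps cover distance $\sqrt k$. The clock makes them cover distance $k$, so stored gradients go stale as fast as possible.

Each component adds a random *mask* to the gradient in $v$. The masks sum to zero and change slowly with the clock. Two evaluations of one component within clock distance $r$ essentially cancel its mask. With $q$ samples per stage, a stage contains about $q^2r/n$ such coincidences. This suggests that $q\approx\sqrt{n/r}$ is necessary.

The masks must also withstand averaging and more distant coincidences. We superpose masks of size $2^l$ and width $3^lr$. Their Hessians decay like $(2/3)^l$, and the information they leak decays like $(3/4)^l$. Both series converge, so no logarithm is lost.

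Masks have small Hessians and cannot hide the key from second derivatives. For that purpose we add a *roughness* term, common to all components, with negligible gradient and Hessian of size about $A$. Reading the key from higher derivatives then amounts to Monte Carlo integration.

**Lemma 1 (Informal).** *An average stage takes $\Omega(\sqrt{n/r})$ sampled gradients. With roughness $A$, it takes $\Omega(\min\{\sqrt{n/r},A^2\})$ sampled calls to the all-derivative oracle.*

Roughness uses up a factor $A$ of the smoothness budget, which divides both $T$ and $r$ by $A$. Balancing the two costs gives $A=(n\zeta/L)^{1/3}$.

Flat gates and hidden random directions come from Woodworth and Srebro (2016) and Carmon et al. (2020). Charging many samples to each stage follows Arjevani et al. (2023) and Peng et al. (2026). The roughness adapts Bakhvalov's (1959) idea for integration lower bounds. What we add is the clocked chain, the multiscale masks, and a way to embed roughness in high dimension with a controlled Hessian.

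### 3.2 Complexity guarantee

There is a universal $c>0$ such that the following statements hold under Assumptions 1–3 whenever $\varepsilon^2\le cL\Delta$.

**Theorem 1.** *An algorithm that solves (1) with the gradient oracle and at most $cL\Delta/\varepsilon^2$ chosen calls needs*
$$\Omega\Big(\big(L+\sqrt{nL\zeta}\big)\frac{\Delta}{\varepsilon^2}\Big)$$
*evaluations. Without chosen calls, it also needs $\Omega(n\log n)$.*

**Using higher derivatives.** They lower the exponent but leave a polynomial gap.

**Theorem 2.** *Let $\Lambda=\log(nL\Delta/\varepsilon^2)$. An algorithm that solves (1) by sampled calls to the all-derivative oracle needs*
$$\Omega\Big(n\log n+\big(L+(nL^2\zeta)^{1/3}+\zeta\sqrt n\big)\frac{\Delta}{\varepsilon^2\sqrt\Lambda}\Big)$$
*evaluations.*

All hard instances are $C^\infty$.

**Attaining the bounds.** A *table of size $s$ at $y$* is built by sampling gradients at $y$ until $s$ distinct indices have appeared. A *hit at $x$* samples at $x$ until an index $i$ of the table appears, and returns $\nabla f_i(x)-\nabla f_i(y)$. For $1\le K\le n$, let $\mathrm{Diff}(x,y,K)$ be the average of $K$ hits at $x$ against a fresh table of size $\lceil\sqrt{nK}/2\rceil$ at $y$.

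We combine these with nested anchors (Zhou et al. 2020), normalized steps (Fang et al. 2018), and integration of Hessian-vector products (Arjevani et al. 2020). Put
$$m=\lceil L/\zeta\rceil,\qquad J=\lceil\log_4n\rceil,\qquad t_l=2^lm\lfloor t/(2^lm)\rfloor .$$

**Algorithm 1** $(\eta,b,T)$. For $t=0,\dots,T-1$:

1. If $t=t_J$, sample at $x^t$ until every index has appeared, and set $d_J=\nabla f(x^t)$.
2. For each $0\le l<J$ with $t=t_l$, set $d_l=0$ if $t=t_{l+1}$. Otherwise set $d_l=\mathrm{Diff}(x^t,x^{t_{l+1}},\min\{n,J4^l\})$.
3. Update the estimate $d$ of $\nabla f(x^t)-\nabla f(x^{t_0})$.
   - If $t=t_0$, set $d=0$ and build a table of size $\lceil\frac12\min\{n,\sqrt{nm/b}\}\rceil$ at $x^t$.
   - Otherwise, if $b$ divides $t-t_0$, let $d$ be one hit at $x^t$ against that table.
   - Otherwise, add to $d$ the average of $b$ independent products $\nabla^2f_i(z)(x^t-x^{t-1})$, with $i$ sampled and $z$ uniform on the segment $[x^{t-1},x^t]$.
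4. Set $g^t=d+\sum_{l=0}^Jd_l$ and $x^{t+1}=x^t-\eta g^t/\|g^t\|$. Do not move if $g^t=0$.

Output one of $x^0,\dots,x^{T-1}$ uniformly at random.

**Theorem 3.** *For suitable $\eta=\Theta(\varepsilon/L)$ and $T=\Theta(L\Delta/\varepsilon^2)$, Algorithm 1, stopped at a fixed budget, solves (1) with*
$$O\Big(n\log n+\big(L+\Xi+\zeta\sqrt n\log^{3/2}n\big)\frac{\Delta}{\varepsilon^2}\Big)$$
*evaluations, where:*

1. *$\Xi=\sqrt{nL\zeta}$ for $b=1$, which uses only sampled gradients;*
2. *$\Xi=(nL^2\zeta)^{1/3}$ for $b=\lceil(n/m)^{1/3}\rceil$;*
3. *$\Xi=0$ if step 3 is replaced by $d=\nabla f_i(x^t)-\nabla f_i(x^{t_0})$ for one sampled $i$, which uses $T$ second evaluations.*

In particular, for $\zeta\le L/\log^3n$ the complexity with one gradient per sample is
$$\Theta\big(n\log n+(L+\sqrt{nL\zeta})\Delta/\varepsilon^2\big).$$

## 4 Application to Federated Learning

Regard the components as clients. In each round of a *single-evaluation protocol*, the server broadcasts one point. Then $p$ clients, sampled independently and uniformly, return their values and gradients there.

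**Corollary 4.** *If $\varepsilon^2\le cL\Delta$ and $\zeta\le L/\log^3n$, the optimal number of rounds of a single-evaluation protocol is*
$$\Theta\Big(\frac{n\log n}{p}+\Big(L+\frac{\sqrt{nL\zeta}}p\Big)\frac\Delta{\varepsilon^2}\Big).$$

To keep the $O(L\Delta/\varepsilon^2)$ rounds of full participation, such a protocol needs $p\gtrsim\sqrt{n\zeta/L}$. At $\zeta=L/\sqrt n$, this is $n^{1/4}$ clients per round. By Theorem 2, it still needs $\tilde\Omega(n^{1/6})$ if clients upload all their derivatives. With two evaluations, one client per round suffices, apart from initialization and logarithmic factors.

## 5 Conclusion

The dependence of SLEDGE on $\zeta$ rests on its second evaluation, and neither memory nor higher derivatives can replace it. Our lower bounds use high dimension and independent sampling. They do not impose a fixed Lipschitz constant on the Hessians, and the rough instances have a large one. We leave open the rates under that additional assumption.

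## Appendix A: Tools

The first lemma rests on a classical property of adaptive Gaussian measurements (Traub et al. 1988).

**Lemma 2.** *Let $Z$ be a standard Gaussian vector and $u=(Z_1,\dots,Z_D)/\sqrt D$. A bounded number of linear functionals of $Z$ are observed in turn. Each functional, and the decision to stop, depends only on earlier observed values.*

*Suppose that in every outcome we can discard at most $a$ functionals so that, for each $j\le D$, the others vanish on some vector $e$ with $e_j=1$ and $\|e\|^2\le1+\beta$. Then the conditional mean $\hat u$ of $u$ given all observations satisfies $\mathbb E\|\hat u\|^2\le\beta+a/D$.*

*Proof.* Given earlier observations, the next functional is fixed. By induction, the conditional law of $Z$ is Gaussian, and its covariance is the orthogonal projection onto the common kernel of the observed functionals.

Without the discarded functionals, the $j$th diagonal entry of this projection is at least $e_j^2/\|e\|^2\ge1-\beta$. Restoring one functional subtracts a projection of rank at most one. So the conditional covariance of $u$ has trace at least $1-\beta-a/D$. Since $\mathbb E\|u\|^2=1$, the claim follows. ∎

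The second lemma is a standard coupon-collector argument.

**Lemma 3.** *If $\varepsilon^2\le L\Delta/2$, solving (1) by sampled calls needs $\Omega(n\log n)$ evaluations under either oracle.*

*Proof.* On $\mathbb R$, let $f_i(x)=Lx^2/2+(\mu+\sigma(\gamma_i-\bar\gamma))x$. Here $\mu=\pm2\varepsilon$ has a uniform sign, and the $\gamma_i$ are independent standard Gaussians with average $\bar\gamma$. Assumptions 1–3 hold, and the two signs have disjoint sets of $\varepsilon$-stationary points.

Any $n-1$ of the variables $\gamma_i-\bar\gamma$ have a nondegenerate Gaussian law. So if some index is never drawn, the success probability is at most $1/2+o(1)$ as $\sigma\to\infty$. For small $c$, all indices appear within $cn\log n$ draws with probability at most $1/10$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 The clocked chain

Fix the following $C^\infty$ functions on $\mathbb R$.

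- $\theta$ takes values in $[0,1]$, equals $1$ on $[-\frac34,\frac34]$, and vanishes outside $(-1,1)$.
- $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$.
- $\Phi$ is nondecreasing with values in $[0,4]$, equals $2+t$ on $[-1,1]$, and has compactly supported derivative.

Put $\chi(t)=\theta(4t)$ and $\varphi(t)=\theta(\frac32(t-\frac12))$. Then $\chi=1$ on $[-\frac16,\frac16]$ and $\chi=0$ outside $(-\frac14,\frac14)$. Also $\varphi=1$ on $[0,1]$ and $\varphi=0$ outside $(-\frac16,\frac76)$. Let $M=16\|\chi'\|_\infty+1$ and $\kappa(v)=\theta(\|v\|/R)$, where $R$ is a universal constant fixed below.

The variable is $x=(w,v,y_1,\dots,y_T)\in\mathbb R\times(\mathbb R^D)^{T+1}$. Given keys $u_k,u_k'\in\mathbb R^D$ for $1\le k\le T$, write
$$a_k=\kappa(v)\langle u_k,v\rangle,\qquad z_k=\kappa(y_k)\langle u'_k,y_k\rangle,\qquad \psi_k=\psi(z_k).$$
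Set $z_0=1$, $\psi_k=1$ for $k\le0$, and $\psi_k=0$ for $k>T$. Define
$$\begin{aligned}F(x)={}&\frac12\|v\|^2+\frac12\sum_{k=1}^T\|y_k\|^2+M\int_0^w\sum_{k\in\mathbb Z}\varphi(t-k)(1-2\psi_k)\,dt\\&-\sum_{k=1}^T\Big[4\psi_k\big(\Phi(z_{k-1})+\Phi(z_k)\big)+\chi(w-k)\big(\psi_{k-1}\Phi(a_k)+\psi(a_k)\Phi(z_k)\big)\Big].\end{aligned}$$
The block $y_k$ records that stage $k$ has been passed. The integral pushes the clock to the first unfinished stage.

**Lemma 4.** *If all keys have norm in $[0.9,1.1]$, then $F(0)-\inf F\le CT$ and $\|\nabla^2F\|\le C$. Moreover, $\|\nabla F(x)\|\le\frac14$ implies $z_T>\frac12$.*

*Proof.* **Gap.** We have $F(0)\le0$, and each bracket is at most $40$. The integral is nonnegative for $w\le0$. For $w\ge0$, only the terms $-1\le k\le T$ can contribute negatively, each by at most $4/3$.

**Smoothness.** The functions $a_k,z_k$ have bounded first and second derivatives. For $k\ge1$, $\int_0^w\varphi(t-k)\,dt\in[0,\frac43]$. Hence the Hessian in $y$ is block tridiagonal with bounded blocks. At any point, the block rows of $w$ and $v$ contain $O(1)$ nonzero blocks, each bounded.

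**Gradient.** Suppose $\|\nabla F(x)\|\le\frac14$. Apart from its quadratic terms, $F$ is nonincreasing in every $a_k$ and $z_k$. Thus
$$\nabla_{y_k}F=y_k-\alpha\nabla z_k,\qquad 0\le\alpha\le C,\qquad \|\nabla z_k\|\le1.1(1+\|\theta'\|_\infty),$$
with bounds independent of $R$. Choose $R$ so large that this forces $\|y_k\|<3R/4$. Then $\nabla z_k=u_k'$, and taking the inner product with $u_k'$ gives
$$z_k\ge0.81\alpha-0.275>-1.$$
If the total coefficient of $-\Phi(z_k)$ in $F$ is at least $1$ and $z_k\le\frac12$, then $\Phi'(z_k)=1$ and $\alpha\ge1$. This gives $z_k>\frac12$, a contradiction. The same argument applies to $v$, because at most one $\chi(w-k)$ is nonzero. We have shown:

$(*)$ If the coefficient of $-\Phi(z_k)$ is at least $1$, then $z_k>\frac12$. The same holds for $a_k$.

Let $K\in\{0,\dots,T\}$ be the largest index with $\psi_K\ge\frac14$. By $(*)$ and downward induction, $z_k>\frac12$ for all $k\le K$. So $1-2\psi_k$ equals $-1$ for $k\le K$ and exceeds $\frac12$ for $k>K$.

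The integral term therefore contributes at most $-M$ to $\partial_wF$ when $w\le K+\frac56$, and at least $M/2$ when $w\ge K+\frac76$. The other terms contribute at most $8\|\chi'\|_\infty$ in absolute value. Hence $|w-K-1|<\frac16$ and $\chi(w-K-1)=1$.

If $K<T$, then $(*)$ gives $a_{K+1}>\frac12$, and then $z_{K+1}>\frac12$. This contradicts the choice of $K$. ∎

### B.2 Masks and roughness

Fix $T\ge1$, $r\ge2$ and $1\le A\le n$. Let $D=C_1nT$ for a large universal integer $C_1$. Draw all keys from $N(0,I/D)$. All random variables of the construction are independent.

**Masks.** Partition the $n$ indices into groups of size two or three. Give the members of a group weights $\sigma_i$ equal to $(1,-1)$ or $(1,1,-2)$. Let $g(i)$ be the group of $i$.

Put $r_l=3^lr$ and $\bar l=\lceil\log_4D\rceil$. With masks $\xi_{g,l,s}\sim N(0,I/D)$, define
$$H_g(x)=\sum_{l=0}^{\bar l}\sum_{s=0}^T2^l\,\theta(w/r_l-s)\,\kappa(v/r_l)\,\langle\xi_{g,l,s},v\rangle .$$
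Let $s_l(k)$ be an integer nearest to $k/r_l$, and define the window
$$\mathcal W_k=\{x:|w-k|\le\tfrac14,\ \|v\|\le R\}.$$
Since $r_l\ge2$, the term with $s=s_l(k)$ equals $2^l\langle\xi_{g,l,s},v\rangle$ on a neighborhood of $\mathcal W_k$.

**Roughness.** For the gradient oracle, set $\Gamma_{k,j}=0$, and drop all terms containing $A$ in B.3. For the all-derivative oracle, let $h=D^{-4}$. Take a smooth $\omega\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{\nu\in\mathbb Z}\omega(t-\nu)=1$. For $k\le T$ and $j\le D$, define $\Gamma_{k,j}$ by
$$\Gamma_{k,j}''(t)=A\sum_{|\nu|\le(R+3)/h}\gamma_{k,j,\nu}\,\omega(t/h-\nu),\qquad \Gamma_{k,j}(0)=\Gamma_{k,j}'(0)=0,$$
where $\gamma_{k,j,\nu}\sim N(0,1)$. With $Q_k(x)=\chi(w-k)\psi_{k-1}\kappa(v)\in[0,1]$, put
$$G(x)=-\frac12\sum_{k=1}^T\sum_{j=1}^D\Big[\Gamma_{k,j}\Big(v_j+\frac{Q_k}{\sqrt D}\Big)-\Gamma_{k,j}\Big(v_j-\frac{Q_k}{\sqrt D}\Big)\Big].$$

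The hard instance is
$$\hat f_i=F+G+\sigma_iH_{g(i)},\qquad\text{with average }\hat f=F+G.$$

**Lemma 5.** *With probability at least $0.98$, all keys have norm in $[0.9,1.1]$, $\|\nabla G\|\le\frac18$, and*
$$\hat f(0)-\inf\hat f\le C_0T,\qquad\|\nabla^2\hat f_i-\nabla^2\hat f_j\|\le C_0/r,\qquad\|\nabla^2\hat f_i\|\le C_0S .$$
*Here $C_0\ge1$ is universal, $S=1$ for the gradient oracle, and $S=A\sqrt{\log(nT)}$ for the all-derivative oracle.*

We call such an instance *regular*.

*Proof.* Each key or mask has norm outside $[0.9,1.1]$ with probability at most $2e^{-cD}$. For large $C_1$, a union bound excludes this with probability at least $0.99$. A level-$l$ term of $H_g$ then has the form $2^lr_l\,\phi(x/r_l)$ with $\|\nabla^2\phi\|\le C$. At most three terms per level are locally nonzero, so
$$\|\nabla^2H_g\|\le C\sum_l2^l/r_l\le C/r.$$

Each $\Gamma'_{k,j}(t)$ is a centered Gaussian of variance at most $CA^2h$. Take a union bound over all coefficients $\gamma_{k,j,\nu}$ and all values $\Gamma'_{k,j}(t)$ with $t\in h\mathbb Z$ and $|t|\le R+5$. There are $D^{O(1)}$ of them. Between grid points, $\Gamma'_{k,j}$ changes by at most $h\sup|\Gamma''_{k,j}|$, and it is constant beyond the grid. Since $A\le D$, with probability at least $0.99$,
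$$\sup|\Gamma''_{k,j}|\le CA\sqrt{\log D},\qquad \sqrt D\sup|\Gamma'_{k,j}|\le C\sqrt{(\log D)/D}\qquad\text{for all }k,j.$$

Near any point, only one $k$ contributes to $G$. The maps $x\mapsto(v_j\pm Q_k/\sqrt D)_{j\le D}$ have Jacobians of norm at most $C$. The Hessian norms of their coordinates sum to at most $C\sqrt D$. By the mean value theorem and the chain rule,
$$|G|+\|\nabla G\|\le C\sqrt D\sup|\Gamma'|,\qquad\|\nabla^2G\|\le C\big(\sup|\Gamma''|+\sqrt D\sup|\Gamma'|\big).$$
Take $C_1$ large and combine with Lemma 4. ∎

### B.3 The cost of a stage

The following is the formal version of Lemma 1.

**Lemma 6.** *Let $q=\lfloor c_1\min\{\sqrt{n/r},A^2\}\rfloor$ for a small universal $c_1$. Suppose an algorithm makes at most $N\le(q+1)T/4$ evaluations and at most $T/4$ chosen calls. Then on some regular instance its output satisfies $\|\nabla\hat f\|>\frac18$ with probability at least $0.8$.*

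*Proof.* We draw the instance at random and condition on the algorithm's random seed.

**Step 1: a simulated run.** The run proceeds in stages $k=1,\dots,T$. In stage $k$, answers are computed after making two replacements in $F$ and $G$:

- $\psi_j$ is replaced by $0$ for $j\ge k$;
- $\psi(a_j)$ is replaced by $0$ for $j>k$.

The resulting functions involve only keys and roughness coefficients of stages up to $k$.

An evaluation of a member of group $g$ *touches* $\xi_{g,l,s}$ if $|w/r_l-s|\le1$. Its answer depends on no other masks. At the start of stage $k$, let $\lambda(g)$ be the largest $l$ for which $\xi_{g,l,s_l(k)}$ is untouched, and call this mask $\xi_g$. If there is none, put $\lambda(g)=-1$.

The stage closes after answering the first call of one of these types:

- a chosen call;
- its $(q+1)$st call;
- an *accident*, meaning a sampled call among its first $q$ calls whose group has already appeared in this stage, or has $\lambda(g)=-1$, or whose point satisfies $|a_k|\ge\frac14$.

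We stop the simulation if stage $T$ closes.

Let $\mathcal F_k$ record the indices drawn before stage $k$, the keys and roughness coefficients of earlier stages, and all masks touched before stage $k$. These determine the run up to that time. Each decision to read a variable depends only on variables already read. Hence, given $\mathcal F_k$, the remaining variables are independent with their original laws.

**Step 2: few large masks have been touched.** Put $\Pi_k=\frac3n\sum_g4^{-\lambda(g)}$ if stage $k$ is reached, and $\Pi_k=0$ otherwise. For a fresh index $i$,
$$\mathbb E[4^{-\lambda(g(i))}\mid\mathcal F_k]\le\Pi_k .$$
If $\lambda(g)<\bar l$, then $\xi_{g,l,s_l(k)}$ has been touched for $l=\lambda(g)+1$. At most $3N$ masks of level $l$ are ever touched. Each position $s$ equals $s_l(k)$ for at most $2r_l$ values of $k$. So in every run,
$$\sum_k\Pi_k\le\frac32T4^{-\bar l}+\frac3n\sum_{l\ge0}4^{1-l}\cdot3N\cdot2r_l\le\frac{2T}D+\frac{288Nr}n.\tag{2}$$

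**Step 3: accidents are rare.** Fix $\mathcal F_k$, and let $g_1,\dots,g_q$ be the groups of the next $q$ sampled indices. They are distinct and all have $\lambda\ge0$, except with probability at most $3q^2/n+q\Pi_k$.

Fix indices for which this holds. Also fix every variable other than
$$Z=\big(\sqrt D\,u_k,\ (\gamma_{k,j,\nu})_{j,\nu},\ \sqrt D\,\xi_{g_1},\dots,\sqrt D\,\xi_{g_q}\big),$$
which is a standard Gaussian vector. We list linear observations of $Z$ that determine the answers to all non-closing calls.

At each sampled call among the first $q$, we first observe the scalar $a_k(x)$. We stop if $|a_k|\ge\frac14$. Otherwise let $i$ be the index and $g$ its group.

If $x\notin\mathcal W_k$, the function near $x$ does not involve $u_k$ or the $\gamma_{k,j,\nu}$. It suffices to observe $\xi_g$.

If $x\in\mathcal W_k$, then $\psi(a_k)=0$ and $\Phi(a_k)=2+a_k$ near $x$. There the simulated component is a known function plus $W(Q_k(x),v)$, where $Q_k$ is known and
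$$W(\tau,v)=-\frac12\sum_j\big[U_j(t_j^+)-U_j(t_j^-)\big]+\sigma_i2^{\lambda(g)}\langle\xi_g,v\rangle,$$
$$t_j^\pm=v_j\pm\frac\tau{\sqrt D},\qquad U_j(t)=\frac{\sqrt D\,u_{k,j}}2\,t^2+\Gamma_{k,j}(t).$$
Indeed, the quadratic parts of the $U_j$ contribute exactly $-\tau\langle u_k,v\rangle$. At $(\tau,v)=(Q_k(x),v)$ we observe:

- **(a)** the two scalars $W$ and $\partial_\tau W$;
- **(b)** for each $j$, the derivative $\partial_{v_j}W=-\frac12\int_{t_j^-}^{t_j^+}U_j''+\sigma_i2^{\lambda(g)}\xi_{g,j}$;
- **(c)** for the all-derivative oracle and each $j$, the at most six numbers $\sqrt D\,u_{k,j}+A\gamma_{k,j,\nu}$ with $\nu$ within distance $1$ of $t_j^+/h$ or $t_j^-/h$.

Items (a) and (b) determine the value and the gradient. In the rough case, for $|t|\le R+2$,
$$U_j''(t)=\sum_\nu\big(\sqrt D\,u_{k,j}+A\gamma_{k,j,\nu}\big)\,\omega(t/h-\nu).$$
Since $|t_j^\pm|\le R+1$, item (c) determines $U_j''$ near $t_j^\pm$, and hence all derivatives of $W$ of order at least two.

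We apply Lemma 2, discarding the at most $3q$ scalars $a_k$ and (a). For each $j$, define a direction $e$ as follows.

1. Increase $\sqrt D\,u_{k,j}$ by $1$.
2. Decrease by $1/A$ each of the at most $6q$ coefficients $\gamma_{k,j,\nu}$ that occur in (c). Then (c) is unchanged, and $U_j''$ changes by a function with values in $[0,1]$.
3. The integral term of each observation (b) has now changed by at most $1/\sqrt D$. Cancel this by changing $\sqrt D\,\xi_{g,j}$ by at most $2^{-\lambda(g)}$. This is consistent because each group occurs in only one call.

All retained observations vanish on $e$. So Lemma 2 applies with
$$\beta=\frac{6q}{A^2}+\sum_{t=1}^q4^{-\lambda(g_t)}.$$
Any observed $a_k$ equals $\kappa(v)\langle\hat u,v\rangle$, so $|a_k|\le R\|\hat u\|$. By Markov's inequality, we observe $|a_k|\ge\frac14$ with probability at most $16R^2(\beta+3q/D)$. Averaging over the fixed variables gives
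$$\mathbb P(\text{accident in stage }k\mid\mathcal F_k)\le C\Big(\frac{q^2}n+q\Pi_k+\frac q{A^2}+\frac qD\Big).$$

By (2) and $qN\le q^2T/2$, the expected number of accidents is at most
$$CT\Big(\frac{q^2r}n+\frac q{A^2}+\frac qD\Big)\le\frac T{20}$$
for small $c_1$. With probability at least $0.9$, there are fewer than $T/2$ accidents. At most $T/4$ stages close by a chosen call, and at most $T/4$ reach $q+1$ calls. On this event the algorithm produces its output during some stage $k\le T$.

**Step 4: the simulation agrees with the true run.** When a query or the output is chosen in stage $k$, the simulation has not read $u'_j$ for $j\ge k$ or $u_j$ for $j>k$. For $u_k'$, this holds because any call with $a_k\ge\frac14$ closes the stage.

The corresponding $z_j$ and $a_j$ are therefore conditionally centered Gaussians of variance at most $R^2/D$. They are all below $\frac14$, at every query and at the output, except with probability
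$$2T(N+1)e^{-D/(32R^2)}\le0.01 .$$
Here we used $N\le nT$ and took $C_1$ large. In that case the simulated and true functions agree near every query, so the two runs coincide.

Thus, with probability at least $0.87$, the instance is regular and the true output has $z_T<\frac14$. Lemmas 4 and 5 give $\|\nabla\hat f\|>\frac18$ there. Averaging over the seed and the instance yields a fixed regular instance as claimed. ∎

### B.4 Proof of Theorem 1

For $L'>0$, set
$$\delta=\frac{8C_0\varepsilon}{L'},\qquad T=\Big\lfloor\frac{L'\Delta}{64C_0^2\varepsilon^2}\Big\rfloor,\qquad f_i(x)=\frac{L'\delta^2}{C_0}\hat f_i(x/\delta).\tag{3}$$
If $T\ge1$, a regular instance becomes one with smoothness $L'S$, heterogeneity $L'/r$ and gap at most $\Delta$. Also $\|\nabla f(x)\|=8\varepsilon\|\nabla\hat f(x/\delta)\|$. By Lemma 6, solving it with at most $T/4$ chosen calls needs more than $(q+1)T/4$ evaluations.

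Take $L'=L$ and $r=2L/\zeta$. For small $c$, we have $T\ge1$ and $T/4\ge cL\Delta/\varepsilon^2$. Moreover $q+1=\Omega(1+\sqrt{n\zeta/L})$. This gives the first claim, and Lemma 3 gives the second. ∎

### B.5 Proof of Theorem 2

Lemma 3 gives the term $n\log n$.

**The term $L+(nL^2\zeta)^{1/3}$.** If $\zeta\ge Ln^{-1/4}$, this term is at most $2\zeta\sqrt n$, which is treated below. Otherwise take
$$A=\max\{1,(n\zeta/L)^{1/3}\},\qquad L'=\frac L{A\sqrt\Lambda},\qquad r=\frac{2L}{A\zeta}\ge2$$
in (3). Since $\log(nT)\le\Lambda$, we have $L'S\le L$ and $L'/r\le\zeta$.

If $A>1$, then $n/r=A^4/2$. So $q+1=\Omega(A^2)$ in all cases. For $T\ge1$ we obtain the lower bound
$$\Omega(A^2T)=\Omega\Big(\frac{AL\Delta}{\varepsilon^2\sqrt\Lambda}\Big).$$
For $T=0$, the last expression is $O(A^2)=O(n)$, which Lemma 3 covers.

**The term $\zeta\sqrt n$.** We use a Gaussian version of the dense weak hiding of Peng et al. (2026), whose theorem is stated for gradient oracles. Let
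$$\hat f_i=F-B\sum_kQ_k(x)\langle\xi_{i,k},v\rangle,\qquad B=c_2\sqrt n,$$
with independent $\xi_{i,k}\sim N(0,I/D)$. With probability at least $0.98$, all keys, all $\xi_{i,k}$ and all $n^{-1/2}\sum_i\xi_{i,k}$ have norm in $[0.9,1.1]$. Then, for small $c_2$, the function $\hat f-F$ and its gradient are bounded by $\frac18$. After enlarging $C_0$, the gap is at most $C_0T$ and each $\hat f_i$ is $C_0\sqrt n$-smooth.

Run the simulation of Lemma 6 with $q=\lfloor c_3n\rfloor$, counting only $|a_k|\ge\frac14$ as an accident. The vectors $\xi_{i,k}$ are not read before stage $k$. A non-closing answer is determined by $u_k+B\xi_{i,k}$.

Increasing $\sqrt D\,u_{k,j}$ by $1$, and decreasing the $j$th coordinate of each sampled $\sqrt D\,\xi_{i,k}$ by $1/B$, preserves these observations. Lemma 2, with the scalars $a_k$ discarded, bounds the accident probability by $16R^2(q/B^2+q/D)$. This is at most $\frac1{20}$ for small $c_3$. The count of stages and Step 4 are unchanged, so $\Omega(nT)$ evaluations are needed.

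Apply (3) with $L'=\zeta/(2\sqrt n)$. Every component is then $\zeta/2$-smooth, so Assumptions 1–3 hold, and the bound is $\Omega(\zeta\sqrt n\Delta/\varepsilon^2)$. If $T=0$, this quantity is $O(n)$ and Lemma 3 applies. ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 Proof of Theorem 3

**Tables and hits.** A table of size $s\le\lceil n/2\rceil$ costs at most $2s$ samples in expectation, and a hit costs $n/s$. Put
$$e_i=\nabla f_i(x)-\nabla f_i(y)-\nabla f(x)+\nabla f(y).$$
Then $\sum_ie_i=0$, and Assumption 3 gives $\|e_i\|\le\zeta\|x-y\|$. So every hit has error at most $\zeta\|x-y\|$, even if $x$ depends on the table.

In $\mathrm{Diff}(x,y,K)$, the table is a fresh uniform subset of size $s\ge K/2$. Given the table, the hits are independent and uniform on it. Hence Diff is unbiased, costs $O(\sqrt{nK})$ in expectation, and has variance at most
$$(1/s+1/K)\,\zeta^2\|x-y\|^2\le3\zeta^2\|x-y\|^2/K.$$

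**Error.** We have $\zeta m\le2L$ and $\|x^{t_l}-x^{t_{l+1}}\|\le2^lm\eta$. The error of each $d_l$ has mean zero given everything before its computation, so these errors are uncorrelated. Thus
$$\mathbb E\Big\|\sum_{l=0}^Jd_l-\nabla f(x^{t_0})\Big\|^2\le12L^2\eta^2\sum_{l<J}\Big(\frac1J+\frac{4^l}n\Big)\le CL^2\eta^2 .$$

The last hit in step 3, or its two-point replacement, has error at most $\zeta m\eta\le2L\eta$. Each Hessian-vector average is conditionally unbiased for $\nabla f(x^t)-\nabla f(x^{t-1})$, with variance at most $L^2\eta^2/b$. Fewer than $b$ of them accumulate in $d$. Therefore $\mathbb E\|g^t-\nabla f(x^t)\|\le CL\eta$.

**Descent.** Smoothness gives
$$f(x^{t+1})\le f(x^t)-\eta\|\nabla f(x^t)\|+2\eta\|g^t-\nabla f(x^t)\|+L\eta^2/2 .$$
With $T=\lceil\Delta/(L\eta^2)\rceil$, the output has expected gradient norm at most $CL\eta$. This is at most $\varepsilon/6$ when $\eta$ is a small multiple of $\varepsilon/L$.

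**Cost.** The expected numbers of evaluations are as follows.

- Step 1 runs at most $1+T/(m\sqrt n)$ times, at cost $O(n\log n)$ each.
- Level $l$ of step 2 calls Diff at most $T/(2^lm)$ times. All levels together cost $O(TJ^{3/2}\sqrt n/m)$.
- Step 3 uses at most $1+T/m$ tables, $T/b$ hits and $Tb$ products. These cost $O\big(n+T(b+\sqrt{n/(mb)})\big)$. The two-point replacement costs $2T$.

Substituting the stated values of $b$ gives the three bounds in expectation. Stop at six times the expected cost. By Markov's inequality, exceeding the budget and returning a gradient larger than $\varepsilon$ each have probability at most $1/6$. ∎

### C.2 Proof of Corollary 4

A round consists of $p$ sampled calls, so Theorem 1 gives the terms divided by $p$. For the term $L\Delta/\varepsilon^2$, apply Theorem 1 with two components and give every client their average. Each round can then be simulated by one chosen call with two evaluations.

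For the upper bound, Algorithm 1 with $b=1$ consists of $O(T)$ phases, each sampling at one point fixed in advance. Run each phase with $p$ samples per round and discard the surplus. The number of rounds is at most the number of samples divided by $p$, plus $O(T)$. ∎
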